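\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\newcommand{\vf}{\mathbf f}
\newcommand{\vq}{\mathbf q}
\newcommand{\vh}{\mathbf h}
\newcommand{\vy}{\mathbf y}

\title{Inferring Energy and Alignment Kernels\\ in Interacting Agent Systems without Inertia}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Second-order agent systems are driven by an energy kernel, which acts through relative positions, and an alignment kernel, which acts through relative velocities. The usual guarantee that both can be learned takes the initial velocities independent of the positions. We ask what can be learned when the mass vanishes, so that the velocities are an implicit function of the positions. We give a complete answer for $N\ge3$ identical agents, in every dimension, for continuous kernels with an arbitrary singularity at the origin. The motion determines the interaction law up to a common factor, with exactly two exceptions: uniform dilations, and the flows on the line generated by a Weierstrass zeta function, which include Dyson's log-gas. In both cases we find all the laws that produce the motion. The classification also covers the velocity-dependent kernels of anticipation dynamics. For regular radial kernels satisfying an explicit nondegeneracy condition, we deduce coercivity on a full weighted $L^2$ space, and show that both kernels can be learned from noisy velocities at the one-dimensional minimax rate.
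\end{abstract}

\section{Introduction}\label{sec:intro}

Models of collective motion in physics and biology usually combine two mechanisms. Agents attract or repel one another according to where they are, and they align with one another according to how they move. For $N$ identical agents in $\R^d$, with mass $m$ and drag coefficient $\nu\ge0$, this gives
\begin{equation}\label{eq:second}
m\ddot x_i=-\nu\dot x_i+\frac1N\sum_{j\ne i}\Big[\phi^E(r_{ij})(x_j-x_i)+\phi^A(r_{ij})(\dot x_j-\dot x_i)\Big],\qquad r_{ij}=|x_j-x_i|.
\end{equation}
Miller, Tang, Zhong and Maggioni \cite{MTZM} developed a theory for learning the energy kernel $\phi^E$ and the alignment kernel $\phi^A$ from trajectories. It rests on a coercivity condition, which they verify for Gaussian positions and initial velocities that are independent of them. In their Appendix~F they recover first-order models by taking the mass small, after setting $\phi^A=0$.

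If the alignment kernel is kept, the equation at zero mass is the force balance
\begin{equation}\label{eq:zero}
\nu\dot x_i=\frac1N\sum_{j\ne i}\Big[\phi^E(r_{ij})(x_j-x_i)+\phi^A(r_{ij})(\dot x_j-\dot x_i)\Big].
\end{equation}
Equations of this kind describe aggregation with alignment \cite{FST} and tissues with friction between cells \cite{VPJD}. The velocities are now determined by the positions, and no choice of initial condition changes one force while holding the other fixed. Our question is:
\begin{center}
\emph{Can energy and alignment still be told apart when there is no inertia?}
\end{center}
There are reasons to expect that they cannot. Two agents reveal only the ratio $\phi^E/(\nu+\phi^A)$. Adding agents does not always help. On the line, with $\nu=1$ and any $N$, the kernels
\begin{equation}\label{eq:dyson}
\phi^E(r)=-\frac1{r^2}-\frac{2c}{Nr^4},\qquad \phi^A(r)=\frac c{r^2}
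\qquad\text{give}\qquad \dot x_i=\frac1N\sum_{j\ne i}\frac1{x_i-x_j}
\end{equation}
for every $c\ge0$. Thus Dyson's log-gas \cite{Dy}, without noise, can conceal an alignment force of any strength.

Our main result, Theorem~\ref{thm:main}, finds all such examples. For $N\ge3$ the motion determines $(\phi^E,\nu+\phi^A)$ up to a common factor, unless
\[
\dot x_i=-\lambda(x_i-\bar x),\qquad\text{or}\qquad
d=1\ \text{ and }\ \dot x_i=\frac1N\sum_{j\ne i}\big[\alpha\,\zeta(x_j-x_i)+\beta\,(x_j-x_i)\big].
\]
Here $\bar x$ is the center of mass, $\alpha\ne0$, and $\zeta$ is a Weierstrass zeta function. The laws compatible with the motion form an infinite-dimensional space in the first case, and a plane in the second. The kernels need only be continuous away from $r=0$, with $\nu+\phi^A>0$.

We then make the positive answer quantitative for $C^1$ kernels. Theorem~\ref{thm:coer} proves coercivity for data that lie on the graph of the velocity field, a set of half the dimension of phase space. Once the common factor is fixed, Theorem~\ref{thm:rate} gives, from $M$ noisy snapshots and for kernels of smoothness $s>1$,
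\[
\E\big[\|\widehat\phi^E-\phi^E\|^2+\|\widehat\phi^A-\phi^A\|^2\big]\le CM^{-\frac{2s}{2s+1}}
\]
in weighted $L^2$ norms, with a matching lower bound for each kernel.

Sections~\ref{sec:model}--\ref{sec:inference} set up the model and the inference problem. Section~\ref{sec:ident} contains the classification and the coercivity theorem, Section~\ref{sec:rate} the rate, and Section~\ref{sec:appl} examples. The appendices contain the proofs of two lemmas and of the coercivity theorem.

\subsection{Comparison with existing work}

For first-order systems with one kernel, identifiability and coercivity were studied in \cite{LZTM,LLMTZ,LL}. The minimax rate for noisy snapshots was found by Wang, Seroussi and Lu \cite{WSL}. In those problems the velocity is linear in the kernel. In \eqref{eq:zero} it is obtained by inverting a weighted Laplacian, so it is nonlinear in $\phi^A$ and is generally not a sum over pairs.

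For two kernels, Feng, Kulick and Tang \cite{FKT} also work under a coercivity condition, which they verify in a special case and conjecture more generally. Hao, Maggioni and Zhong \cite{HMZ} learn from steady and flocking states, where the forces also balance. They identify the energy kernel up to scale, assuming that a certain null space is one-dimensional. The alignment kernel drops out of flocking data. Our swarms are in relative motion, and we compute the corresponding null space for every law. We know of no earlier identifiability result for \eqref{eq:zero}, whose continuum version was analyzed by Fetecau, Sun and Tan \cite{FST}.

The family $\alpha\zeta(r)+\beta r$ is classical. Sutherland \cite{Su} and Calogero \cite{Ca} found it when classifying quantum many-body problems with a ground state of product form. Buchstaber and Perelomov \cite{BP} determined the meromorphic solutions of more general equations, including a close relative of \eqref{eq:addition} below. We claim no novelty for the appearance of $\zeta$ in such equations, and we solve ours only because our unknowns are merely continuous on an interval. The new step is the reduction: every ambiguity of the implicit system forces its velocity field to be a sum over pairs, and then leads either to a dilation or to this equation. In the coercivity proof we borrow the splitting into diagonal and cross terms from \cite{LZTM,MTZM,WSL}, and replace positivity of the cross term by compactness. The passage from coercivity to rates is standard.

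\section{Model description}\label{sec:model}

To include the anticipation dynamics of \cite{ST} and \cite[Section 9.2]{MTZM}, we let the energy kernel depend affinely on the feature $s_{ij}=\langle x_j-x_i,\dot x_j-\dot x_i\rangle$. That is, we replace $\phi^E(r_{ij})$ in \eqref{eq:second} by
\[
\phi^E(r_{ij})+\phi^S(r_{ij})\,s_{ij}.
\]
For $d=1$ the new term is itself an alignment term, and we take $\phi^S=0$.

The center of mass decouples, so we work with velocities satisfying $\sum_iv_i=0$. Then $-\nu v_i=\frac\nu N\sum_j(v_j-v_i)$, and the drag can be absorbed into the alignment. The system depends only on
\begin{equation}\label{eq:dict}
f=r\phi^E,\qquad g=\nu+\phi^A+r^2\phi^S,\qquad g^\perp=\nu+\phi^A .
\end{equation}
These are the radial force and the friction coefficients along and across the line joining two agents.

Fix $R\in(0,\infty]$. We observe swarms of diameter less than $R$:
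\[
\Omega=\{X=(x_1,\dots,x_N)\in(\R^d)^N:\ 0<|x_i-x_j|<R\text{ for }i\ne j\}.
\]

\begin{definition}
A \emph{law} is a triple $\ell=(f,g,g^\perp)$ of continuous real functions on $(0,R)$. It is \emph{positive} if $g>0$ and $g^\perp>0$. For $d=1$ the entry $g^\perp$ is omitted.
\end{definition}

Nothing is assumed at $r=0$ or $r=R$. Boldface turns a scalar function into a radial vector field, and $\Pi_x$ is the orthogonal projection onto $\R x$:
\[
\vf(x)=f(|x|)\frac x{|x|},\qquad \Gamma(x)=g(|x|)\Pi_x+g^\perp(|x|)(I-\Pi_x).
\]
Objects belonging to a second law $\tilde\ell$ carry a tilde. The model is $m\ddot X=F_\ell(X,\dot X)$, where
\begin{equation}\label{eq:force}
F_\ell(X,V)_i=\frac1N\sum_{j\ne i}\big[\vf(x_j-x_i)+\Gamma(x_j-x_i)(v_j-v_i)\big].
\end{equation}
We call the bracket the \emph{pair force}. Write $F_\ell(X,V)=F_\ell(X,0)-A_\ell(X)V$. The matrix $A_\ell(X)$ is symmetric, and
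\begin{equation}\label{eq:lap}
\langle A_\ell(X)V,V\rangle=\frac1N\sum_{i<j}\langle\Gamma(x_j-x_i)(v_j-v_i),v_j-v_i\rangle .
\end{equation}
On velocities of mean zero, its spectrum therefore lies between the smallest and largest eigenvalues of the matrices $\Gamma(x_j-x_i)$. For a positive law, the equation $F_\ell(X,V)=0$ has a unique solution of mean zero. We denote it by $V_\ell(X)$. The system without inertia is $\dot X=V_\ell(X)$.

This field is also what one observes at small mass. Suppose that $R<\infty$, the kernels are Lipschitz, and $g,g^\perp\ge g_0>0$. Then $W=\dot X-V_\ell(X)$ satisfies $m\dot W=-A_\ell W+O(m(1+|W|))$. For small $m$ this gives $|W(t)|\le|W(0)|e^{-g_0t/(2m)}+Cm$, as long as the diameter stays below $R$.

\section{Preliminaries and notation}\label{sec:prelim}

From now on $N\ge3$, $\ell$ is a positive law, and
\[
q=f/g .
\]
A function on $(0,R)$ is called \emph{linear} if it is a constant multiple of $r$. When $f$, $q$ or another force profile is evaluated at a negative number, its odd extension is meant.

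\subsection{Null laws}

The laws compatible with the motion of $\ell$ form the vector space
\[
\cN(\ell)=\{\tilde\ell:\ F_{\tilde\ell}(X,V_\ell(X))=0\text{ for all }X\in\Omega\}.
\]
It contains $\ell$, and its elements need not be positive. A positive law $\tilde\ell$ belongs to $\cN(\ell)$ exactly when $V_{\tilde\ell}=V_\ell$.

\begin{lemma}\label{lem:inj}
If $\tilde\ell\in\cN(\ell)$ and $\tilde\Gamma=0$, then $\tilde\ell=0$.
\end{lemma}
\begin{proof}
Put agent $1$ at the origin and the others on a ray. Then $\sum_{j\ge2}\tilde f(r_j)=0$ for all distinct $r_2,\dots,r_N\in(0,R)$. Varying one $r_j$ shows that $\tilde f$ is constant, hence zero.
\end{proof}

\subsection{Weighted configurations}

A \emph{weighted configuration} consists of distinct sites $x_1,\dots,x_k$, at mutual distances less than $R$, and positive integers $n_1,\dots,n_k$ with sum $N$. Velocities $v_1,\dots,v_k$ \emph{balance} a law if
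\begin{equation}\label{eq:weighted}
\sum_{j\ne i}n_j\big[\vf(x_j-x_i)+\Gamma(x_j-x_i)(v_j-v_i)\big]=0,\qquad i=1,\dots,k.
\end{equation}
The sum of the left sides with weights $n_i$ is zero, so any one equation follows from the others. Multiplying equation $i$ by $n_i$ gives a symmetric system as in \eqref{eq:lap}. For the positive law $\ell$, the solution therefore exists and is unique up to adding a common vector.

For two sites the solution is
\begin{equation}\label{eq:two}
v_2-v_1=-\vq(x_2-x_1).
\end{equation}
For three sites put $(a_1,a_2,a_3)=(x_3-x_2,\,x_1-x_3,\,x_2-x_1)$, and let $u_1,u_2,u_3$ be the corresponding differences of velocities. We call any triple with $a_1+a_2+a_3=0$ and $0<|a_k|<R$ a \emph{triangle}; it may be collinear. The equations \eqref{eq:weighted} say that the pair force on side $k$ is $n_k\Lambda$ for one vector $\Lambda$. Since $\sum u_k=0$,
\begin{equation}\label{eq:three}
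u_k=-\vq(a_k)+n_k\Gamma(a_k)^{-1}\Lambda,\qquad
\Lambda=\Big(\sum_{k=1}^3n_k\Gamma(a_k)^{-1}\Big)^{-1}\sum_{k=1}^3\vq(a_k).
\end{equation}
We call $r>0$ a \emph{period} of $q$ if
\[
q(t+r)=q(t)+q(r)\qquad\text{whenever }t,\ t+r\in(-R,R)\setminus\{0\}.
\]
Equivalently, $\Lambda=0$ for all collinear triangles with a side of length $r$.

\subsection{Weierstrass functions}

For real invariants $\mathsf g_2,\mathsf g_3$, let $\wp$ be the solution of $\wp'^2=4\wp^3-\mathsf g_2\wp-\mathsf g_3$ with a pole at $0$. Let $\zeta$ be the odd primitive of $-\wp$. We include the degenerate cases, in which $\zeta(r)$ is $1/r$, $b\cot br$ or $b\coth br$ up to a linear term. We use the addition theorem \cite[Chapter XX]{WW} in the form
\begin{equation}\label{eq:WW}
(\wp(a)-\wp(b))\big(\zeta(a)+\zeta(b-a)-\zeta(b)\big)=-\tfrac12\big(\wp'(a)+\wp'(b)\big).
\end{equation}

\section{Inference problem and learning approach}\label{sec:inference}

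\subsection{Problem setting}

The qualitative problem is to compute $\cN(\ell)$, and needs no further assumptions. The quantitative results, Theorems~\ref{thm:coer} and~\ref{thm:rate}, concern \eqref{eq:zero} in the following setting.

\begin{assumption}\label{ass}
We have $\phi^S=0$ and $R<\infty$, and $\nu$ is known. The configuration $X\in\Omega$ is random. The vector $(x_2-x_1,\dots,x_N-x_1)$ has a density bounded above and below by positive constants on $\Omega_0=\{(x_2,\dots,x_N):(0,x_2,\dots,x_N)\in\Omega\}$.
\end{assumption}

For example, one can take independent Gaussian positions and retain the swarms of diameter less than $R$. For kernels $\phi=(\phi^E,\phi^A)$ we write $V_\phi$ and $A_\phi$ for the objects attached to the law \eqref{eq:dict}. For a perturbation $\psi=(\psi^E,\psi^A)$ we write $F^\psi$ for the force of the law $(r\psi^E,\psi^A,\psi^A)$. The data are $M$ independent copies of $(X,Y)$, where
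\[
Y=V_\phi(X)+\sigma\eta ,
\]
$\sigma>0$, and $\eta$ is a standard Gaussian vector independent of $X$.

\subsection{Norm, hypothesis space and loss functional}

Errors are measured in the Hilbert space $H$ with norm
\[
\|\psi\|_H^2=\int_0^R\big(\psi^E(r)^2+\psi^A(r)^2\big)\,r^{d+1}\,dr .
\]
The density of a pairwise distance is comparable to $r^{d-1}$, and the further weight $r^2$ is the one used for energy kernels in \cite{MTZM}.

To fix the common factor, choose $R_0\in(0,R)$ and suppose that $J=\int_{R_0}^R\phi^A\,dr$ is known. For instance, $J=0$ if $\nu>0$ and alignment has range at most $R_0$. For a H\"older exponent $s>1$ and $S>0$, let
\[
\cH=\Big\{\varphi:\ \|\varphi\|_{C^s[0,R]}\le S,\quad \nu+\varphi^A\ge1/S,\quad \int_{R_0}^R\varphi^A\,dr=J\Big\}.
\]
Differences of elements of $\cH$ lie in $H_0=\{\psi\in H:\int_{R_0}^R\psi^A\,dr=0\}$. Let $\cH_M\subset\cH$ be a smallest $M^{-s/(2s+1)}$-net of $\cH$ in the uniform norm. The estimator is
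\begin{equation}\label{eq:est}
\widehat\phi\in\operatorname*{arg\,min}_{\varphi\in\cH_M}\ \frac1M\sum_{l=1}^M\big|Y^{(l)}-V_\varphi(X^{(l)})\big|^2 .
\end{equation}

\section{Identifiability of the kernels}\label{sec:ident}

\begin{theorem}[Classification]\label{thm:main}
Let $N\ge3$, $d\ge1$ and $R\in(0,\infty]$, and let $\ell$ be a positive law. Exactly one of the following holds.
\begin{enumerate}
\item[(a)] \textbf{Dilation.} We have $f=\lambda rg$ for a constant $\lambda$. Then $V_\ell(X)_i=-\lambda(x_i-\bar x)$, and $\cN(\ell)$ consists of all laws with $\tilde f=\lambda r\tilde g$.
\item[(b)] \textbf{Zeta flow.} We have $d=1$ and
\[
V_\ell(X)_i=\frac1N\sum_{j\ne i}h(x_j-x_i),\qquad h(r)=\alpha\zeta(r)+\beta r,
\]
where $\alpha\ne0$ and $\wp$ has no pole in $(0,R)$. Then $\cN(\ell)$ is spanned by the two laws
\begin{equation}\label{eq:plane}
(h,\ 1)\qquad\text{and}\qquad\Big(\wp h+\frac{N-2}{2N}\,\alpha\wp',\ \wp\Big).
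\end{equation}
\item[(c)] \textbf{Identifiable law.} We have $\cN(\ell)=\R\ell$.
\end{enumerate}
\end{theorem}

Every flow in (b) occurs, since $(h,1)$ is positive. As $\wp$ is bounded below on the real line, the plane \eqref{eq:plane} contains a continuum of pairwise nonproportional positive laws. By \eqref{eq:two}, the hypothesis $N\ge3$ cannot be dropped.

\begin{corollary}\label{cor}
Suppose that $q$ is not linear, and that $d\ge2$ or $V_\ell$ is bounded on bounded sets. If a positive law $\tilde\ell$ has the same velocity field as $\ell$, then $\tilde\ell$ is a multiple of $\ell$. If both laws are real analytic on $(0,R)$, it suffices that the fields agree on some nonempty open subset of $\Omega$.
\end{corollary}
\begin{proof}
Zeta flows are unbounded near collisions, so case (c) holds. For $d\ge2$ the set $\Omega$ is connected. For $d=1$ its components are permuted transitively by relabeling the agents. The last statement therefore follows by analytic continuation.
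\end{proof}

If $\nu>0$ is known and both alignment kernels tend to zero as $r\to R$, the multiple is $1$.

\subsection{Collisions and triangles}

The proof brings two agents together. Their relative speed turns out to be governed by
\[
\kappa(\eps)=\frac{|f(\eps)|}{1+g(\eps)} .
\]
If $\kappa$ is small at arbitrarily short distances, the two agents can be merged, and the problem reduces to triangles. Otherwise the close pair measures the friction exerted on it by the rest of the swarm. The next lemma covers both situations.

\begin{lemma}[Collisions]\label{lem:coll}
Consider a weighted configuration with $k\ge3$ sites. Fix $x_1=0$, the sites $x_3,\dots,x_k$ and a unit vector $\omega$, and let $x_2=\eps\omega$. Let $v$ balance $\ell$, with $n_1v_1+n_2v_2=0$, and put $z=v_2-v_1$ and $n=n_1+n_2$. Let $\bar v$ balance $\ell$ for the merged configuration, in which site $2$ is removed and site $1$ has weight $n$, with $\bar v_1=0$. As $\eps\downarrow0$:
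\begin{enumerate}
\item[(i)] $v_j=\bar v_j+o(1+|z|)$ for $j\ge3$.
\item[(ii)] If $v$ also balances $\tilde\ell$ for all small $\eps$, then, with $\tilde G=\sum_{j\ge3}n_j\tilde\Gamma(x_j)$,
\begin{equation}\label{eq:coll}
\big(\tilde G+n\tilde\Gamma(\eps\omega)\big)z+n\tilde f(\eps)\omega=o(1+|z|).
\end{equation}
\item[(iii)] There are $c,C>0$, independent of $\eps$, such that
\[
c\,\kappa(\eps)-o(1)\le|\langle\omega,z\rangle|\le|z|\le C\kappa(\eps)+o(1).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Regard the equations \eqref{eq:weighted} with index at least $3$ as a linear system for $v_3,\dots,v_k$. Its matrix converges to the invertible matrix of the merged system with $\bar v_1=0$, and the terms containing $\vf$ converge as well. The velocities $v_1,v_2$ enter equation $j$ through
\[
n_1\Gamma(x_j)v_1+n_2\Gamma(x_j-\eps\omega)v_2=n_2\big(\Gamma(x_j-\eps\omega)-\Gamma(x_j)\big)v_2=o(|z|).
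\]
This proves (i). In particular, all velocities are $O(1+|z|)$.

For (ii), subtract the second balance equation of $\tilde\ell$ from the first. The force between sites $1$ and $2$ contributes $n[\tilde f(\eps)\omega+\tilde\Gamma(\eps\omega)z]$. By continuity of $\tilde\ell$, the other sites contribute $\tilde Gz+o(1+|z|)$.

For (iii), take $\tilde\ell=\ell$ and put $P=G+n\Gamma(\eps\omega)$. Since $P\ge G>0$, the inverse $P^{-1}$ is bounded. Hence $z=z_0+o(1+|z|)$ with $z_0=-nf(\eps)P^{-1}\omega$, and consequently $z=z_0+o(1+|z_0|)$. The identity $ng(\eps)P^{-1}\omega=\omega-P^{-1}G\omega$ gives $|P^{-1}\omega|\le C/(1+g(\eps))$. The inequality $P\le C(I+\Gamma(\eps\omega))$ gives $\langle\omega,P^{-1}\omega\rangle\ge c/(1+g(\eps))$. Thus $c\kappa\le|\langle\omega,z_0\rangle|\le|z_0|\le C\kappa$, and (iii) follows.
\end{proof}

The other two lemmas are proved in Appendices~\ref{app:tri} and~\ref{app:add}.

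\begin{lemma}[Triangles]\label{lem:tri}
Let $\ell$ be a positive law for which $q$ is not linear. Fix $n_1,n_2,n_3>0$ and define $\Lambda$ by \eqref{eq:three}. Let $\Theta(x)=\theta(|x|)\Pi_x+\theta^\perp(|x|)(I-\Pi_x)$, with $\theta,\theta^\perp$ continuous on $(0,R)$. If
\[
\Theta(a_1)\Lambda=\Theta(a_2)\Lambda=\Theta(a_3)\Lambda
\]
for every triangle, then $\Theta$ is a constant multiple of $I$.
\end{lemma}

\begin{lemma}[Addition equation]\label{lem:add}
Let $g,h,y$ be continuous real functions on $(0,R)$, with $y\not\equiv0$, and extend $h$ to be odd. Suppose that
\begin{equation}\label{eq:addition}
(g(a)-g(b))\big(h(a)+h(b-a)-h(b)\big)=y(a)+y(b)
\end{equation}
for all distinct $a,b\in(0,R)$. Then $h=\alpha\zeta+\beta r$, where $\alpha\ne0$ and $\wp$ has real invariants and no pole in $(0,R)$. Moreover, $g\in\operatorname{span}\{1,h'\}$.
\end{lemma}

\subsection{Proof of the classification}

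\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $f=\lambda rg$, every pair force vanishes at $v_i=-\lambda(x_i-\bar x)$, so this is $V_\ell$. Whenever $V_\ell$ has this form, $F_{\tilde\ell}(X,V_\ell(X))$ is the force of the law $(\tilde f-\lambda r\tilde g,0,0)$. By Lemma~\ref{lem:inj}, $\tilde\ell$ is then null exactly when $\tilde f=\lambda r\tilde g$. This applies to $\ell$ itself. We have proved the assertions in (a), and that $V_\ell$ is a dilation only in that case. Assume from now on that $q$ is not linear.

\medskip\noindent\emph{Step 1: if $\liminf_{\eps\downarrow0}\kappa(\eps)=0$, then (c) holds.}
Fix $\tilde\ell\in\cN(\ell)$. Call a list of weights \emph{good} if, for every configuration with these weights, the velocities that balance $\ell$ also balance $\tilde\ell$. The list $(1,\dots,1)$ is good.

Suppose $(n_1,\dots,n_k)$ is good and $k\ge3$. Apply Lemma~\ref{lem:coll} along a sequence $\eps\downarrow0$ on which $\kappa\to0$. Then $v_1,v_2\to0$ and $v_j\to\bar v_j$. The balance equations of $\tilde\ell$ at the sites $j\ge3$ pass to the limit, and the equation at the merged site follows from them. So $(n_1+n_2,n_3,\dots,n_k)$ is good. By induction, $(N-2,1,1)$ and $(N-1,1)$ are good.

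For two sites, \eqref{eq:two} gives $\tilde f=\tilde gq$. For three sites, \eqref{eq:three} then shows that the pair force of $\tilde\ell$ on side $k$ is $n_k\Theta(a_k)\Lambda$, where $\Theta=\tilde\Gamma\Gamma^{-1}$. Balance means that $\Theta(a_k)\Lambda$ is independent of $k$. By Lemma~\ref{lem:tri}, $\tilde\Gamma=\theta\Gamma$ for a constant $\theta$. Hence $\tilde\ell=\theta\ell$.

\medskip\noindent\emph{Step 2: if $\liminf_{\eps\downarrow0}\kappa(\eps)>0$ and $\dim\cN(\ell)\ge2$, then $V_\ell$ is a sum over pairs.}
Take all weights equal to $1$ and fix $\omega$. A \emph{test configuration} $\mathcal C$ is a choice $x_j=r_j\omega'$ for $3\le j\le N$. Here the $r_j\in(0,R)$ are distinct, and the unit vector $\omega'$ equals $\omega$ or is orthogonal to it. For any law $\tilde\ell$, the vector $\omega$ is an eigenvector of the symmetric matrix $\tilde G$, with eigenvalue
\[
\tilde\gamma(\mathcal C)=\sum_{j\ge3}\tilde g(r_j)\quad\text{if }\omega'=\omega,\qquad
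\tilde\gamma(\mathcal C)=\sum_{j\ge3}\tilde g^\perp(r_j)\quad\text{if }\omega'\perp\omega .
\]
Put $w_\eps(\mathcal C)=\langle\omega,z\rangle$. By Lemma~\ref{lem:coll}(iii), $1+|z|=O(|w_\eps(\mathcal C)|)$. Take the inner product of \eqref{eq:coll} with $\omega$ and divide by $w_\eps(\mathcal C)$. For every $\tilde\ell\in\cN(\ell)$ we obtain
\[
\tilde\gamma(\mathcal C)+2\tilde g(\eps)+\frac{2\tilde f(\eps)}{w_\eps(\mathcal C)}\longrightarrow0 .
\]
Subtracting the same relation for a fixed test configuration $\mathcal C_0$ gives
\begin{equation}\label{eq:rankone}
\tilde\gamma(\mathcal C)-\tilde\gamma(\mathcal C_0)=\lim_{\eps\downarrow0}\ \tilde f(\eps)\Big(\frac2{w_\eps(\mathcal C_0)}-\frac2{w_\eps(\mathcal C)}\Big).
\end{equation}
The first factor on the right does not depend on $\mathcal C$, and the second does not depend on $\tilde\ell$. For any two null laws and any two test configurations, the $2\times2$ determinant formed from \eqref{eq:rankone} therefore vanishes. So the linear map $\tilde\ell\mapsto\tilde\gamma(\cdot)-\tilde\gamma(\mathcal C_0)$ has rank at most one on $\cN(\ell)$.

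It follows that $\tilde\gamma$ is constant for some nonzero null law. Varying one $r_j$ shows that $\tilde g$ is constant and, if $d\ge2$, that $\tilde g^\perp$ is the same constant. The constant is nonzero by Lemma~\ref{lem:inj}. After scaling, $\cN(\ell)$ contains a law $(h,1,1)$, which means that
\begin{equation}\label{eq:pair}
V_\ell(X)_i=\frac1N\sum_{j\ne i}\vh(x_j-x_i).
\end{equation}

\noindent\emph{Step 3: the null laws of a field of the form \eqref{eq:pair}.}
Put $\chi(a,b)=\vh(a)+\vh(b-a)-\vh(b)$, which is antisymmetric. With $x_1=0$, \eqref{eq:pair} gives
\[
v_j-v_1=-\vh(x_j)+\frac1N\sum_{k\ne1,j}\chi(x_j,x_k).
\]
Given a law $\tilde\ell$, define
\[
y=\frac N{N-2}(\tilde gh-\tilde f),\qquad D(a,b)=\big(\tilde\Gamma(a)-\tilde\Gamma(b)\big)\chi(a,b)-\vy(a)-\vy(b).
\]
The function $D$ is symmetric, and substitution in \eqref{eq:force} yields
\[
N^2F_{\tilde\ell}(X,V_\ell(X))_1=\sum_{2\le j<k\le N}D(x_j,x_k).
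\]
We claim that $\tilde\ell\in\cN(\ell)$ if and only if
\begin{equation}\label{eq:D}
D(a,b)=0\qquad\text{whenever }|a|,\ |b|,\ |a-b|\in(0,R).
\end{equation}
Sufficiency follows from symmetry between the agents. For necessity, put $b_1=a$ and $b_2=b$. Choose $b_3,\dots,b_{N+1}$ near $0$ so that $0,b_1,\dots,b_{N+1}$ are distinct and at mutual distances less than $R$. Write $D_{jk}=D(b_j,b_k)$, $D_j=\sum_{k\ne j}D_{jk}$ and $D_*=\sum_{j<k}D_{jk}$. Omitting $b_j$ and $b_k$ leaves a configuration in $\Omega$, so
\[
D_*-D_j-D_k+D_{jk}=0 .
\]
Summing over $k\ne j$ gives $(N-2)(D_*-D_j)=0$. Since $\sum_jD_j=2D_*$, we get $D_*=0$, then $D_j=0$, and finally $D_{12}=0$.

\medskip\noindent\emph{Step 4: conclusion.}
Suppose (c) fails. By Steps 1 and 2, \eqref{eq:pair} holds. The function $h$ is not linear, because $V_\ell$ is not a dilation. By Lemma~\ref{lem:inj}, some null law has a matrix $\tilde\Gamma$ that is not a constant multiple of $I$. Consider any such law.

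If $y\equiv0$, then \eqref{eq:D}, with $a=a_k$ and $b=-a_l$, is the hypothesis of Lemma~\ref{lem:tri} for the positive law $(h,1,1)$ and $\Theta=\tilde\Gamma$. This is a contradiction, so $y\not\equiv0$.

If $d\ge2$, take $|a|=|b|=|a-b|=r$. Then $\chi(a,b)=0$, and \eqref{eq:D} gives $y(r)(a+b)=0$. This forces $y\equiv0$. Hence $d=1$.

Now \eqref{eq:D} implies \eqref{eq:addition} with $g$ replaced by $\tilde g$. By Lemma~\ref{lem:add}, $V_\ell$ is a zeta flow and $\tilde g\in\operatorname{span}\{1,h'\}$. The latter inclusion is trivial for null laws with constant $\tilde g$. Lemma~\ref{lem:inj} therefore gives $\dim\cN(\ell)\le2$.

Conversely, let $V_\ell$ be a zeta flow. The laws \eqref{eq:plane} have $y=0$ and $y=-\alpha\wp'/2$ respectively. Both satisfy \eqref{eq:D}, the second by \eqref{eq:WW}. Thus (c) fails, and by the preceding paragraph these two laws span $\cN(\ell)$. A zeta flow is not a dilation, so the three cases are mutually exclusive.
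\end{proof}

\subsection{The coercivity condition}

We now adopt Assumption~\ref{ass}.

\begin{definition}
Let $\phi\in C^1[0,R]^2$ with $\nu+\phi^A>0$ on $[0,R]$. We call $\phi$ \emph{nondegenerate} if $q=r\phi^E/(\nu+\phi^A)$ is not linear and, when $d=1$, has no period in $(0,R]$.
\end{definition}

For $d\ge2$ this excludes only dilations.

\begin{theorem}[Coercivity]\label{thm:coer}
Let $\phi_0$ be nondegenerate. There is $c>0$ such that, for all $\psi\in H$,
\begin{equation}\label{eq:coer}
\E\big|F^\psi(X,V_{\phi_0}(X))\big|^2\ge c\,\inf_{t\in\R}\big\|\psi-t(\phi_0^E,\nu+\phi_0^A)\big\|_H^2 .
\end{equation}
Moreover, there are $c,C>0$ and a $C^1$ neighborhood $\mathcal U$ of $\phi_0$ such that
\begin{equation}\label{eq:coer0}
c\|\psi\|_H^2\le\E\big|F^\psi(X,V_\phi(X))\big|^2\le C\|\psi\|_H^2\qquad(\phi\in\mathcal U,\ \psi\in H_0).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:coer}. It also shows that $\dot r:=|v_j-v_i|\le Cr_{ij}$. The joint norm of \cite{MTZM}, which is the $L^2$ norm of $\psi^E(r)r+\psi^A(r)\dot r$, is therefore at most $C\|\psi\|_H$. So their coercivity condition with one observation time holds on all of $H_0$, although the velocities are a function of the positions.

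Some condition on periods is needed when $d=1$. Take $g=1$, $f=\sin r$ and $R>2\pi$. Then $|v_j-v_i|\le|r_{ij}-2\pi|$, and \eqref{eq:coer} fails for $\psi^E=0$ and $\psi^A$ concentrated near $2\pi$. This law is identifiable by Theorem~\ref{thm:main}, but is not coercive.

\section{Optimal convergence rate of the estimator}\label{sec:rate}

Although $V_\phi$ is nonlinear in $\phi$, an exact identity reduces its stability to Theorem~\ref{thm:coer}. As a result, the estimator can search all of $\cH$, with no initial guess.

\begin{theorem}[Rate of convergence]\label{thm:rate}
Let $\phi_0\in\cH$ be nondegenerate, and let $\mathcal U$ be as in Theorem~\ref{thm:coer}. There are $c,C>0$, independent of $M$, with the following properties.
\begin{enumerate}
\item[(a)] For $\phi\in\mathcal U\cap\cH$ and all $\varphi\in\cH$,
\[
c\|\varphi-\phi\|_H^2\le\E|V_\varphi(X)-V_\phi(X)|^2\le C\|\varphi-\phi\|_H^2 .
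\]
\item[(b)] The estimator \eqref{eq:est} satisfies
\[
\sup_{\phi\in\mathcal U\cap\cH}\E_\phi\|\widehat\phi-\phi\|_H^2\le CM^{-\frac{2s}{2s+1}} .
\]
\item[(c)] Suppose both inequalities defining $\cH$ are strict at $\phi_0$. For $\star\in\{E,A\}$ and every estimator $\check\phi^\star$,
\[
\sup_{\phi\in\mathcal U\cap\cH}\E_\phi\int_0^R(\check\phi^\star-\phi^\star)^2r^{d+1}\,dr\ge cM^{-\frac{2s}{2s+1}} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Subtracting the balance equations for $\varphi$ and $\phi$ gives
\begin{equation}\label{eq:exact}
A_\varphi(X)\big(V_\varphi(X)-V_\phi(X)\big)=F^{\varphi-\phi}(X,V_\phi(X)).
\end{equation}
By \eqref{eq:lap}, the spectrum of $A_\varphi$ on velocities of mean zero lies in $[1/S,\nu+S]$. Since $\varphi-\phi\in H_0$, part (a) follows from \eqref{eq:coer0}. We also see that the fields $V_\varphi$ are uniformly bounded, and that $\|V_\varphi-V_\phi\|_\infty\le C\|\varphi-\phi\|_\infty$.

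For (b), put $\Delta=V_\varphi(X)-V_\phi(X)$ and $\mathcal E(\varphi)=\E|\Delta|^2$. The excess loss of one observation is $Z_\varphi=|\Delta|^2-2\sigma\langle\eta,\Delta\rangle$. It has mean $\mathcal E(\varphi)$. Since $\Delta$ is bounded, $\E|Z_\varphi|^k\le k!\,C^k\mathcal E(\varphi)$ for $k\ge2$. By Bernstein's inequality and a union bound, with probability at least $1-2e^{-u}$ the sample means satisfy
\[
|\bar Z_\varphi-\mathcal E(\varphi)|\le\tfrac12\mathcal E(\varphi)+C\,\frac{\log|\cH_M|+u}M\qquad\text{for all }\varphi\in\cH_M .
\]
The estimator minimizes $\bar Z_\varphi$. Integrating in $u$, we obtain
\[
\E_\phi\,\mathcal E(\widehat\phi)\le3\min_{\varphi\in\cH_M}\mathcal E(\varphi)+C\,\frac{\log|\cH_M|+1}M .
\]
The minimum is at most $CM^{-2s/(2s+1)}$ by the choice of the net. A bounded subset of $C^s[0,R]$ has uniform $\delta$-entropy at most $C\delta^{-1/s}$ \cite[Theorem 2.7.1]{VW}, so $\log|\cH_M|\le CM^{1/(2s+1)}$. Now (a) gives (b).

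For (c), let $n=\lceil M^{1/(2s+1)}\rceil$. Choose $n$ disjoint translates of a smooth bump in $(R_0/2,R_0)$, with width comparable to $1/n$ and height $\delta n^{-s}$. Add each subset of them to $\phi_0^\star$. For a small fixed $\delta$, all $2^n$ resulting pairs of kernels lie in $\mathcal U\cap\cH$. Each bump has squared norm comparable to $n^{-2s-1}$. By (a), the Kullback--Leibler divergence between samples from two hypotheses that differ by one bump is at most $CMn^{-2s-1}\le C$. Assouad's lemma \cite[Theorem 2.12]{Ts} states that any estimator of the subset then has worst-case expected Hamming error at least $ne^{-C}/4$. Apply this to the hypothesis nearest to $\check\phi^\star$. The risk is at least $c\,n\cdot n^{-2s-1}$, as claimed.
\end{proof}

\section{Applications}\label{sec:appl}

At zero mass, the two models studied numerically in \cite{MTZM} fall into different cases of the classification.

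\subsection{Flocking with an external potential}

Here $\nu=0$, $\phi^E=a>0$ and $\phi^A=(1+r^2)^{-1/2}$. The function $q=ar\sqrt{1+r^2}$ satisfies $q(r)>2q(r/2)$ for every $r>0$, so it has no period. The kernels are nondegenerate in every dimension. The motion of three or more agents determines them up to a common factor, and Theorems~\ref{thm:coer} and~\ref{thm:rate} apply.

\subsection{Anticipation dynamics}

With $\nu=0$, a potential $U\in C^2(0,R)$ and an anticipation time $\tau>0$, the law is
\[
(f,g,g^\perp)=(U',\ \tau U'',\ \tau U'/r).
\]
It is positive when $U',U''>0$. Let $d\ge2$. Case (a) occurs exactly when $U'=\lambda\tau rU''$, that is, when $U'$ is a multiple of $r^{p-1}$ for some $p>1$. Thus the power potentials, which are the ones used in \cite{MTZM}, are exactly those that cannot be identified without inertia. Their motion reveals only the number $\tau(p-1)=1/\lambda$. For every other such potential, the motion determines $\tau$, and determines $U'$ up to a factor.

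\subsection{The log-gas and positive mass}

For $h=-1/r$ and $\wp=1/r^2$, the laws \eqref{eq:plane} are $(-1/r,\,1)$ and $(-2/(Nr^3),\,1/r^2)$. This gives \eqref{eq:dyson}. By Corollary~\ref{cor}, in any dimension $d\ge2$ the same kernels produce different motions for different values of $c$.

The ambiguity on the line persists exactly at positive mass. If $h\in C^1$, differentiating $\dot x_i=\frac1N\sum_jh(x_j-x_i)$ gives $\ddot X=F_{(0,h')}(X,\dot X)$. This is the known first-order reduction of the Cucker--Smale model \cite{HPZ}. Hence the laws $\tilde\ell$ for which all these motions solve $m\ddot X=F_{\tilde\ell}(X,\dot X)$ are precisely
\[
(0,mh')+\cN\big((h,1)\big).
\]
For a zeta flow this is an affine plane. Since $h'=\beta-\alpha\wp$, it contains a law with no friction as well as the law $(0,mh')$ with no energy. For the log-gas the frictionless law is the classical inverse-cube force $f=2m/(Nr^3)$. For every other nonlinear $h$, Theorem~\ref{thm:main} shows that the set is a line.

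\section{Conclusion and further directions}

Velocities that are independent of the positions are not needed to distinguish energy from alignment. For three or more identical agents, the force balance determines the law up to scale, except for dilations and the zeta flows on the line. For regular nondegenerate kernels the recovery is stable, and has the rate of a one-dimensional regression.

Several questions remain open. For kernels that are not analytic, our proof uses configurations near collisions, so it does not cover data with a hard core. It also uses that the agents are identical and their pair forces are reciprocal. The coercivity constant comes from a compactness argument, and we do not know its dependence on $N$. Finally, the estimator \eqref{eq:est} establishes the statistical rate but is not an efficient algorithm.

\appendix

\section{Proof of the triangle lemma}\label{app:tri}

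\begin{proof}[Proof of Lemma~\ref{lem:tri}]
\emph{The periods of $q$ do not accumulate in $(0,R)$.} Let $r$ and $r+\delta$ be periods, with $\delta>0$. Apply both relations at $t=u-r$. This shows that $q(u+\delta)-q(u)$ is constant for $u\in(0,R-\delta)\setminus\{r\}$, and by continuity for all $u\in(0,R-\delta)$. If periods accumulate, this holds for arbitrarily small $\delta$ and for their integer multiples. By continuity it then holds for all $\delta$, so $q(u)=\lambda u+c$ on $(0,R)$. A period satisfies $q(r)=2q(r/2)$, which forces $c=0$. This contradicts the assumption that $q$ is not linear.

\medskip\noindent\emph{The function $\theta$ is constant.} If $r$ is not a period, choose an admissible $t$ with $q(r)+q(t)\ne q(t+r)$. For $r'$ near $r$ and a unit vector $\omega$, consider the triangle $(r'\omega,\,t\omega,\,-(t+r')\omega)$. Its vector $\Lambda$ is a nonzero multiple of $\omega$, so $\theta(r')=\theta(|t|)$. Thus $\theta$ is locally constant outside a set without accumulation points in $(0,R)$. Being continuous, it is constant. This finishes the proof for $d=1$.

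\medskip\noindent\emph{We have $\theta^\perp=\theta$.} Subtract $\theta I$ from $\Theta$, so that $\theta=0$. For a triangle that is not collinear, $\Lambda$ lies in the plane of the triangle, because each $\Gamma(a_k)$ preserves that plane. The common vector $\Theta(a_k)\Lambda$ lies in this plane and is orthogonal to all three sides, so it is zero. Suppose $\theta^\perp(r)\ne0$. Then, in every such triangle,
\begin{equation}\label{eq:par}
\Lambda\in\R a_k\qquad\text{whenever }|a_k|=r .
\end{equation}

First take $|a_1|=|a_2|=r$ and $|a_3|=t<\min(2r,R)$. By \eqref{eq:par}, $\Lambda=0$, so $\sum\vq(a_k)=0$. Every linear relation among the sides is a multiple of $\sum a_k=0$. Hence $q(t)/t=q(r)/r$. Subtracting a linear function from $q$ does not change $\Lambda$, so we may assume that $q=0$ on $(0,\min(2r,R))$.

Let $(0,r_0)$ be the largest initial interval on which $q$ vanishes. Since $q\not\equiv0$, we have $2r\le r_0<R$. Choose $t\in(r_0,R)$ with $q(t)\ne0$ and $t^2<r_0^2+r^2$. Take a right triangle with $|a_1|=r$, $a_2\perp a_1$ and $|a_3|=t$. Then $|a_2|<r_0$, and
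\[
\sum_kn_k\Gamma(a_k)^{-1}\Lambda=\vq(a_3)\ne0 .
\]
By \eqref{eq:par}, $\Lambda=\lambda a_1$ with $\lambda\ne0$. Take the inner product with a unit vector $w\perp a_3$ in the plane of the triangle:
\[
0=\lambda\langle w,a_1\rangle\Big(\frac{n_1}{g(r)}+\frac{n_2}{g^\perp(|a_2|)}+\frac{n_3}{g^\perp(t)}\Big).
\]
No factor on the right vanishes, which is a contradiction.
\end{proof}

\section{Continuous solutions of the addition equation}\label{app:add}

\begin{proof}[Proof of Lemma~\ref{lem:add}]
\emph{Behavior at the origin.} Put $b=a+t$ in \eqref{eq:addition} and let $t\downarrow0$. Then $h(t)(g(a+t)-g(a))\to-2y(a)$, locally uniformly in $a$. Integrating over $[a_1,a_2]\subset(0,R)$ gives
\[
th(t)\big(g(a_2)-g(a_1)+o(1)\big)\longrightarrow-2\int_{a_1}^{a_2}y .
\]
An interval with nonzero integral shows that $1/(th(t))$ has a finite limit $c_1$. It follows that $g(a_2)-g(a_1)=-2c_1\int_{a_1}^{a_2}y$ for every interval. If $c_1=0$, then $g$ is constant, and \eqref{eq:addition} gives $y\equiv0$. So $c_1\ne0$, and $g$ is a nonconstant $C^1$ function. Put $\alpha=1/c_1$ and divide $h$ and $y$ by $\alpha$. We now have $th(t)\to1$ and
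\begin{equation}\label{eq:norm}
2(g(b)-g(a))\big(h(a)+h(b-a)-h(b)\big)=g'(a)+g'(b).
\end{equation}

\noindent\emph{Smoothness.} Rewrite \eqref{eq:norm} as
\[
g'(a)+2(g(a)-g(b))h(a)=-g'(b)+2(g(b)-g(a))\big(h(b-a)-h(b)\big).
\]
Fix $a_0$. Since $g$ is not constant, there are smooth probability densities $\rho_1,\rho_2$, compactly supported in $(0,R)\setminus\{a_0\}$, whose averages $\bar g_l=\int g\rho_l$ differ. Suppose $g\in C^k(0,R)$, and integrate the identity against $\rho_l(b)$. The right side becomes a $C^k$ function of $a$ near $a_0$, because derivatives of the convolutions with $h$ can be put on $\rho_l$ and $g\rho_l$. Thus $g'+2(g-\bar g_l)h$ is $C^k$ near $a_0$ for $l=1,2$. Subtracting shows that $h$ is $C^k$ there, and then so is $g'$. By induction, $g$ and $h$ are smooth on $(0,R)$.

\medskip\noindent\emph{Relation between $g$ and $h$.} Let $u,t>0$ with $u+t<R$, and put $\chi=h(u)+h(t)-h(u+t)$. Subtract \eqref{eq:norm} at $(t,u+t)$ from \eqref{eq:norm} at $(u,u+t)$. This gives $2(g(t)-g(u))\chi=g'(u)-g'(t)$. Differentiating in $u$,
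\[
2(g(t)-g(u))\big(h'(u)-h'(u+t)\big)=g''(u)+2g'(u)\chi .
\]
Multiply by $t$ and let $t\downarrow0$. Since $t\chi\to1$,
\[
t^2g(t)\big(h''(u)+o(1)\big)\longrightarrow-g'(u).
\]
A point with $g'(u)\ne0$ shows that $1/(t^2g(t))$ has a finite limit $c_2$. Then $h''=-c_2g'$ everywhere. Since $h$ is unbounded near $0$, $c_2\ne0$, and so $g\in\operatorname{span}\{1,h'\}$. Equation \eqref{eq:norm} is invariant under affine changes of $g$. We may therefore assume that $g=-h'$ and $t^2g(t)\to1$.

\medskip\noindent\emph{The differential equation.} Take $u$ with $g'(u)\ne0$, and put $a=u-t/2$ and $b=u+t/2$ in \eqref{eq:norm}. Taylor expansion gives
\[
h(t)+tg(u)+O(t^3)=\frac{g'(a)+g'(b)}{2(g(b)-g(a))}=\frac1t+\frac{t\,g'''(u)}{12g'(u)}+O(t^3).
\]
Hence $h(t)=1/t+\beta t+O(t^3)$ for a constant $\beta$, and $P=g+\beta$ satisfies $P'''=12PP'$ wherever $P'\ne0$. The equation extends by continuity to the closure of this set. It is trivial elsewhere, since $P$ is locally constant there. Integrating twice gives real constants $\mathsf g_2,\mathsf g_3$ with
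\[
P''=6P^2-\mathsf g_2/2,\qquad P'^2=4P^3-\mathsf g_2P-\mathsf g_3 .
\]
Since $P(t)\to+\infty$ as $t\downarrow0$, for small $t$ we have $t=\int_{P(t)}^\infty(4w^3-\mathsf g_2w-\mathsf g_3)^{-1/2}\,dw$. The same identity holds for $\wp$, so $P=\wp$ near $0$. By uniqueness for the second-order equation, $P=\wp$ on $(0,R)$, and $\wp$ has no pole there. Finally, $h'=\beta-\wp$ and $h(t)-1/t\to0$, so $h=\zeta+\beta t$. Undoing the division by $\alpha$ and renaming $\beta$ completes the proof.
\end{proof}

\section{Verification of the coercivity condition}\label{app:coer}

\begin{proof}[Proof of Theorem~\ref{thm:coer}]
Write $f=r\phi_0^E$ and $g=\nu+\phi_0^A$. The field $v=V_{\phi_0}$ extends continuously to the closure of $\Omega$ and is bounded. By uniqueness, agents at the same position have the same velocity, so \eqref{eq:two} and \eqref{eq:three} apply to such configurations. Set $x_1=0$ and $r_j=|x_j|$, and define the $d\times2$ matrices
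\[
B_j=\frac1{r_j}\big[\,x_j,\ \ v_j-v_1\,\big].
\]
Let $T\psi=\sum_{j\ge2}r_jB_j\psi(r_j)$, which is $N$ times the first component of $F^\psi(X,v)$. By Assumption~\ref{ass} and symmetry between the agents, the left side of \eqref{eq:coer} is comparable to $\|T\psi\|^2_{L^2(\Omega_0)}$.

\medskip\noindent\emph{Step 1: the matrices $B_j$ are bounded.} Write $x_2=r\omega$. Subtracting the balance equations of agents $1$ and $2$ gives
\begin{multline}\label{eq:rel}
\Big(2g(r)+\sum_{j\ge3}g(|x_j-x_2|)\Big)(v_2-v_1)\\
=-2\vf(x_2)-\sum_{j\ge3}\Big[\vf(x_j)-\vf(x_j-x_2)+\big(g(|x_j|)-g(|x_j-x_2|)\big)(v_j-v_1)\Big].
\end{multline}
The right side is $O(r)$. So $B_2$ is bounded, as are all the $B_j$ by symmetry, and $T:H\to L^2(\Omega_0;\R^d)$ is a bounded operator. If $0<|x_j|<R$ for $j\ge3$, then \eqref{eq:rel} shows that $B_2$ has a limit as $r\downarrow0$, continuous in $x_3,\dots,x_N$. We use this limit to define $B_2$ at $r=0$.

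\medskip\noindent\emph{Step 2: the diagonal term is invertible.} For $r\in[0,R]$, let $\Sigma_{r,\omega}$ be the set of $(x_3,\dots,x_N)$ for which $(0,r\omega,x_3,\dots,x_N)$ has diameter at most $R$. It is a compact convex set with nonempty interior. Put
\[
Q(r)=\int_{\mathbb S^{d-1}}\int_{\Sigma_{r,\omega}}B_2^{\top}B_2\ dx_3\cdots dx_N\,d\omega .
\]
By dominated convergence, $Q$ is continuous on $[0,R]$. The inner integral is independent of $\omega$ by orthogonal invariance. Suppose $Q(r)$ is singular, and fix $\omega$. The first column of $B_2$ is $\omega$, so the second column must be a fixed multiple of $\omega$. This holds almost everywhere on $\Sigma_{r,\omega}$, hence at every point of continuity.

If $r>0$, place $x_3=\dots=x_N=b$. By \eqref{eq:three},
\[
v_2-v_1=-\vq(r\omega)+(N-2)\Lambda/g(r).
\]
So $\Lambda$ is independent of $b$. It tends to zero as $b\to0$, and therefore vanishes identically. Collinear choices of $b$ show that $r$ is a period of $q$, which is excluded for $d=1$. For $d\ge2$, the choices $|b|=r$ show, as in Appendix~\ref{app:tri}, that $q$ is linear on $(0,\min(2r,R))$. The period relation then makes $q$ linear on $(0,R)$, which is also excluded.

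If $r=0$, place $x_3=\dots=x_N=t\omega$ with $0<t<R$. Then $v_j-v_1=-q(t)\omega$ by \eqref{eq:two}. Using $f'-g'q=gq'$ in \eqref{eq:rel}, we find that the second column of $B_2$ is
\[
-\frac{2g(0)q'(0)+(N-2)g(t)q'(t)}{2g(0)+(N-2)g(t)}\ \omega .
\]
This must be independent of $t$, and it tends to $-q'(0)\omega$ as $t\downarrow0$. Hence $q'\equiv q'(0)$, and $q$ is linear, a contradiction. We conclude that $Q\ge cI$ on $[0,R]$.

\medskip\noindent\emph{Step 3: the cross term is compact.} By symmetry, $T^*T=(N-1)(Q+K)$ on $H$. Here $Q$ acts by multiplication, and
\[
K\psi(r)=\frac{N-2}r\int_{\mathbb S^{d-1}}\int_{\Sigma_{r,\omega}}B_2^{\top}B_3\,r_3\psi(r_3)\ dx_3\cdots dx_N\,d\omega .
\]
With respect to the measure $r^{d+1}dr$, the integral kernel of $K$ is bounded by $C/(rr')$. Since $\int_0^Rr^{d-1}dr<\infty$, the operator $K$ is Hilbert--Schmidt. Thus the nonnegative operator $T^*T$ is a compact perturbation of an invertible one. It is therefore bounded below on $(\ker T)^\perp$.

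\medskip\noindent\emph{Step 4: the kernel of $T$.} For $\psi\in H$, the function $|x|\psi(|x|)$ is integrable on $\{|x|<R\}$. By dominated convergence, $K\psi$ is continuous on $(0,R)$. If $T\psi=0$, then $\psi=-Q^{-1}K\psi$ has a continuous representative on $(0,R)$, for which $T\psi$ vanishes everywhere on $\Omega_0$. By symmetry between the agents, $(r\psi^E,\psi^A,\psi^A)$ is a null law. It could a priori be unbounded at $0$, which Theorem~\ref{thm:main} allows. Case (a) of that theorem is excluded by nondegeneracy, and case (b) because $v$ is bounded. Hence $\ker T=\R(\phi_0^E,g)$. This proves \eqref{eq:coer}.

\medskip\noindent\emph{Step 5: normalization and uniformity.} The functional $\psi\mapsto\int_{R_0}^R\psi^A\,dr$ is bounded on $H$ and positive at $(\phi_0^E,g)$. For $\psi\in H_0$ it follows that $\|\psi\|_H\le C\operatorname{dist}(\psi,\ker T)$. This gives \eqref{eq:coer0} at $\phi_0$. By \eqref{eq:exact} and \eqref{eq:rel}, the matrices $B_j$ depend continuously, in the uniform norm, on $\phi\in C^1[0,R]^2$. So $T$ depends continuously on $\phi$ in operator norm, and \eqref{eq:coer0} persists in a neighborhood of $\phi_0$.
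\end{proof}

\end{document}
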